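# Realizability Suffices for Almost Every MDP: Smoothed Analysis of Planning with Linear Optimal Action-Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning with a simulator can require exponentially many queries even when the optimal action-value function $q^\star$ is linear in $d$ known features. We show that in the fixed-horizon setting this happens only for exceptional MDPs. Take any MDP with horizon $H$ and $A$ actions, and perturb each mean reward once by an independent Gaussian with standard deviation $\sigma$. Then let an adversary who sees the result choose any features that realize its $q^\star$. We give a planner that finds a $\delta$-optimal action with $\mathrm{poly}(d,H,\log A,1/\sigma,1/\delta)$ queries, in time polynomial in these quantities and $A$. No assumption is made on the dynamics or the action gaps, and no bound depends on the number of states.

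The proof shows that in a perturbed MDP, any approximation of $q^\star$ whose error is below a threshold can be corrected to arbitrary accuracy at polynomial cost. The result therefore extends to classes of bounded eluder dimension, and it tolerates misspecification $\sigma/\sqrt d$, up to factors polynomial in $H$ and in logarithms. Lower bounds show that this tolerance is tight up to such factors, that polynomial dependence on $1/\sigma$ is necessary, and that the theorem fails for discounted MDPs.

## 1 Introduction

Weisz, Amortila and Szepesvári (2021) proved that features which represent $q^\star$ exactly do not guarantee efficient planning: every sound planner needs $\min(e^{\Omega(d)},\Omega(2^H))$ queries on some instance. Their upper bound identifies the mechanism. Extrapolating from a few state-action pairs multiplies the error by about $\sqrt d$, and this can happen again at every stage.

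The usual response has been to add structure, for example by asking that all policies have linear value functions, that the dynamics be deterministic, or that every action gap be large. The hard instances, however, are built with great precision. Near the end of an episode they have many actions whose values agree up to an exponentially small error. This leaves a basic question open:

*Is realizability of $q^\star$ insufficient for typical MDPs, or only for exceptional ones?*

We study this question through smoothed analysis (Spielman and Teng, 2004). An adversary chooses an MDP, nature slightly perturbs its rewards, and the adversary then chooses features for the perturbed MDP. The last move is always possible, since $q^\star$ can be mixed with $d-1$ arbitrary decoy functions. What is in question is whether any decoys can hide it.

We prove that they cannot. With high probability, planning takes

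$$\mathrm{poly}\big(d,\,H,\,\log A,\,1/\sigma,\,1/\delta\big)$$

queries (Theorem 4). The planner only queries states that it has already seen, and its running time is polynomial when $A$ is. Since the query bound is polynomial in $\log A$, it also covers the exponentially large action sets of the original lower bound.

The perturbation does not make the minimum action gap large. With $N$ states that gap can be of order $\sigma/N$, and the features can steer the planner to the worst states. What the perturbation rules out is large *connected groups* of near-ties. We show that near-ties form a subcritical branching process. A search that branches only at near-ties therefore stays small, even from a starting point chosen adversarially among exponentially many.

This search corrects errors. Given an approximation of $q^\star$ whose error is below a threshold of order $\sigma/\mathrm{poly}(H,\log A)$, up to logarithms, it produces arbitrarily accurate values at polynomial cost. Correcting after each extrapolation stops the errors from compounding. The correction does not use linearity, so it reduces smoothed planning to a one-step prediction problem for any function class (Theorem 7).

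The features must describe the perturbed MDP, so a planner cannot obtain the guarantee by adding noise itself. We determine how accurate they must be. For $\sigma=1/\mathrm{poly}(d)$ and polylogarithmic $H$ and $\log A$, the query complexity changes from polynomial to superpolynomial at misspecification $\sigma/\sqrt d$, up to polylogarithmic factors (Theorem 14).

### 1.1 Related work

The lower bound of Weisz, Amortila and Szepesvári (2021) was extended to polynomially many actions by Weisz, Szepesvári and György (2022), and to online learning with a constant gap by Wang, Wang and Kakade (2021). Kane et al. (2022) proved computational hardness even with few actions.

Polynomial upper bounds are known under further assumptions:

- deterministic systems (Wen and Van Roy, 2013), or deterministic transitions with a constant number of actions (Weisz, Szepesvári and György, 2022);
- linear values for all policies (Lattimore et al., 2020; Yin et al., 2022);
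- a small core set of features (Shariff and Szepesvári, 2020);
- coverability (Mhammedi et al., 2024);
- a uniform lower bound on the action gaps (Du, Kakade, Wang and Yang, 2020; Li et al., 2021).

Perturbing the rewards implies none of these assumptions.

Two results are closest to ours. Du, Lee, Mahajan and Wang (2020) show that deterministic systems tolerate misspecification of order (minimum gap)$/\sqrt d$. In our theorem $\sigma$ takes the place of the minimum gap, which can be exponentially smaller, and the dynamics are arbitrary. Foster, Mhammedi and Rohatgi (2025) show that a linear *KL-regularized* optimal value function can be learned with resets. Their Bellman operator is smooth at every state, whereas ours keeps the hard maximum.

Earlier smoothed analyses of MDPs and games concern explicitly given instances and measure complexity in the number of states (Christ and Yannakakis, 2023; Loff and Skomra, 2024). Belomestny (2026) studies how transition noise affects planning without features.

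We borrow several ideas. That random weights break ties is the isolation principle of Mulmuley, Vazirani and Vazirani (1987). Farahmand (2011) observed that greedy policies benefit when small gaps are rare. Sparse sampling is due to Kearns et al. (2002). Grill et al. (2016) restrict the search to near-optimal actions, and Grill et al. (2019) recurse on the accuracy. Sidford et al. (2018) use a coarse value function as a control variate. Our learners follow the "knows what it knows" model of Li, Littman and Walsh (2008), and we handle abstentions by recursion and restarts, as do Du, Lee, Mahajan and Wang (2020) and Yin et al. (2022).

Section 2 fixes notation and Section 3 defines the problem. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 discusses what remains open.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$, and $\|x\|$ for the Euclidean norm. The standard normal distribution function is $\Phi$. The letters $C,C_0,C_1,c$ denote positive universal constants.

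An MDP has a finite state space, of any size, partitioned into stages $\mathcal S_1,\dots,\mathcal S_{H+1}$. The states in $\mathcal S_{H+1}$ are terminal. The action set $\mathcal A$ has $A\ge2$ elements. A *pair* is $z=(s,a)$ with $s$ nonterminal. Taking a pair at stage $h$ produces a random reward with mean $r(z)$ and a random state in $\mathcal S_{h+1}$. We write $Pv(z)$ for the expectation of $v$ at that state. All state-value functions vanish at terminal states. The optimal values and the action gaps are given by

$$q^\star(z)=r(z)+Pv^\star(z),\qquad v^\star(s)=\max_a q^\star(s,a),\qquad \Delta(s,a)=v^\star(s)-q^\star(s,a).$$

For any policy $\pi$, the loss $v^\star(s)-v^\pi(s)$ is the expected sum of the gaps of the actions that $\pi$ takes when started at $s$.

We use two standard inequalities. If a martingale $X$ starts at zero and has $N$ increments, each confined given the past to an interval of length $\ell$, then the Azuma–Hoeffding inequality gives

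$$\mathbb P(|X|>t)\le 2\exp\big(-2t^2/(N\ell^2)\big).\tag{1}$$

If $Y_1,\dots,Y_m$ are i.i.d. and centered and $p\ge2$, then symmetrization and Khintchine's inequality give

$$\Big\|\frac1m\sum_{i}Y_i\Big\|_p\le2\sqrt{p/m}\,\|Y_1\|_p.\tag{2}$$

By integrating $p$-th powers, (2) also holds for conditionally i.i.d., conditionally centered variables.

## 3 Smoothed planning with features realizing $q^\star$

**Definition 1 (Perturbed MDP).** A *base MDP* is an MDP with rewards in $[0,1]$. Its mean rewards are denoted by $r^0$. For $\sigma\in(0,1]$, its *$\sigma$-perturbation* has the same transitions and adds $\sigma\xi(z)$ to every reward at $z$. The $\xi(z)$ are independent standard normal variables, drawn once and then fixed.

From now on $q^\star$, $v^\star$ and $\Delta$ refer to the perturbed MDP. Almost surely every nonterminal state has a unique optimal action $\pi^\star(s)$.

**Definition 2 (Realizability).** A map $\varphi$ from pairs to $\mathbb R^d$ *$\varepsilon$-realizes* $q^\star$ with bound $B\ge1$ if there are vectors $\theta_1,\dots,\theta_H$ of norm at most $B$ such that every pair $z$ at every stage $h$ satisfies

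$$|q^\star(z)-\langle\varphi(z),\theta_h\rangle|\le\varepsilon\qquad\text{and}\qquad\|\varphi(z)\|\le1+|q^\star(z)|.$$

Exact realizability is the case $\varepsilon=0$. The norm condition is weaker than the usual $\|\varphi\|\le1$, and it allows $B=1$ however many Gaussians are drawn. Our bounds depend on $B$ only logarithmically.

**Interaction.** First, a base MDP and a nonterminal input state $s_{\rm in}$ are fixed. Second, $\xi$ is drawn. Third, $\varphi$ is chosen by a *feature rule*, which is an arbitrary measurable function of $\xi$ and may depend on the base MDP and on the planner. Finally, the planner runs with fresh simulator and internal randomness.

The planner knows the numerical parameters, but not the base MDP or $\xi$. It has *local access*: it can read features and query the simulator only at $s_{\rm in}$ and at states returned by earlier queries. It outputs an action $\hat a$. Probabilities are over both $\xi$ and the run.

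Although the perturbed rewards are unbounded, the moments of the values do not depend on the number of states.

**Lemma 3.** For $p\ge1$ and every nonterminal $s$,

$$\big\|\max_a|q^\star(s,a)|\big\|_p\le H(1+\sqrt p)A^{H/p}.$$

If also $p\ge H\log A$, this is at most $6H\sqrt p$.

*Proof.* Let $b_h$ be the largest such norm at stage $h$, with $b_{H+1}=0$. Since $\|\xi(z)\|_p\le\sqrt p$, Minkowski's inequality gives $\|q^\star(z)\|_p\le1+\sqrt p+b_{h+1}$ at stage $h$. A maximum of $A$ terms costs a factor $A^{1/p}$. Thus $b_h\le A^{1/p}(1+\sqrt p+b_{h+1})$, and induction gives the claim. ∎

## 4 Upper bound

The following is our main result.

**Theorem 4.** Let $\sigma,\delta,\zeta\in(0,1]$, and set

$$L=\Big\lceil C_1H\log\frac{2AHdB}{\sigma\delta\zeta}\Big\rceil,\qquad \varepsilon=\frac{\sigma}{\sqrt d\,L^{10}}.$$

There is a planner with local access that makes at most $N=(dL/(\sigma\delta))^C$ queries and $AN$ arithmetic operations, and has the following property. For every base MDP, input state and feature rule,

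$$\mathbb P\big(\varphi\ \varepsilon\text{-realizes }q^\star\ \text{ and }\ \Delta(s_{\rm in},\hat a)>\delta\big)\le\zeta .$$

The tolerated misspecification depends only logarithmically on $\delta$. The planner can therefore be far more accurate than its features.

**Corollary 5.** Let $\pi$ be the policy implemented by calling this planner at each state, with accuracy $\delta/(2H)$ and failure probability $(\delta\zeta/(10H^2A^{2H}))^2$. With the resulting value of $\varepsilon$, every state $s$ satisfies

$$\mathbb P\big(\varphi\ \varepsilon\text{-realizes }q^\star\ \text{ and }\ v^\star(s)-v^\pi(s)>\delta\big)\le\zeta.$$

This choice of parameters multiplies $L$ by $O(H)$. Replacing $\zeta$ by $\zeta/|\mathcal S|$ makes $\pi$ $\delta$-optimal at all states simultaneously, at a cost polynomial in $\log|\mathcal S|$.

We derive Theorem 4 from a statement that does not mention features.

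**Definition 6 (Reliable learner).** A *learner* is a deterministic procedure that receives a list $(z_1,y_1),\dots,(z_k,y_k)$ of labelled pairs from one stage, and a further pair $z$ from that stage. It either predicts a number or abstains.

A list is *admissible* if, for every $i$, we have $|q^\star(z_i)|\le L^2$ and $|y_i-q^\star(z_i)|\le\eta$, and the learner abstains at $z_i$ given the first $i-1$ entries.

The learner is *$(D,\eta,L)$-reliable* if every admissible list has length at most $D$, and every prediction made from an admissible list is within $\sigma/L^9$ of $q^\star(z)$.

**Theorem 7.** Let $\sigma,\eta,\zeta\in(0,1]$, and let $D\ge0$ and $L$ be integers with

$$L\ge C_0H\log\frac{2AH(D+1)}{\sigma\eta\zeta}.\tag{3}$$

There is a planner with local access that makes at most $N=(D+1)(L/(\sigma\eta))^C$ queries, and at most $AN$ learner calls and arithmetic operations, and has the following property. For every base MDP, input state and learner chosen measurably as a function of $\xi$,

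$$\mathbb P\big(\text{the learner is }(D,\eta,L)\text{-reliable and }\Delta(s_{\rm in},\hat a)>\eta\big)\le\zeta.$$

**Corollary 8.** A $(D,\eta,L)$-reliable learner exists in each of the following cases.

1. *(Error correction.)* The planner can evaluate a function $f$ with $\|f-q^\star\|_\infty\le\sigma/L^9$. Here $D=0$ and $\eta$ is arbitrary.
2. *(General function classes.)* The planner knows a class $\mathcal F$ whose eluder dimension at scale $\sigma/(2L^9)$ is at most $D$, where $D\ge1$. The class contains a function within $\bar\varepsilon=\sigma/(8\sqrt D L^9)$ of $q^\star$ in the supremum norm, and $\eta\le\bar\varepsilon$.

### 4.1 Proof: Main ideas

Suppose that we know $q^\star$ to accuracy $\rho$ at the later stages. We can then identify the optimal action at every state without a near-tie, that is, without a positive gap of size $O(\rho)$.

To improve our estimate at a pair, we run $n$ rollouts of the optimal policy, using the current estimate as a control variate. This gives error about $\rho/\sqrt n$. When a rollout meets a near-tie, we stop it and evaluate the competing actions by the same procedure.

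A state has a near-tie with probability about $\rho/\sigma$. Ignoring factors of $H$ and logarithms, the recursion is therefore subcritical if $n\ll\sigma/\rho$. One round thus improves the error from $\rho$ to about $\rho\sqrt{\rho/\sigma}$. Convergence is superlinear, so the costs of nested rounds multiply to a polynomial.

Two dependencies must be dealt with. First, the optimal policy depends on the same perturbation that creates the ties. Conditioning on $(v^\star,\pi^\star)$ fixes the optimal rollouts and leaves the gaps independent. Second, the learner depends on the perturbation and decides where searches start. We confine the whole run to a set of $e^{O(L)}$ states that is independent of $\xi$. The exponential tail of a subcritical process then pays for a union bound over this set.

Section 4.2 proves the independence of the gaps, and Section 4.3 constructs the set of states. Sections 4.4 and 4.5 bound the error and the cost of the correction. Sections 4.6 and 4.7 complete the proofs.

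### 4.2 The gaps are independent given the values

Let $\beta=3+2\sqrt{2\log A}$.

**Lemma 9.** Conditionally on $(v^\star,\pi^\star)$, the gaps $\Delta(s,a)$ with $a\ne\pi^\star(s)$ are mutually independent. Moreover, for each nonterminal $s$ there is a function $E(s)$ of $v^\star$, exponentially distributed with mean one, such that for $0\le t\le1/\beta$,

$$\sum_{a\ne\pi^\star(s)}\mathbb P\big(\Delta(s,a)\le\sigma t\mid v^\star,\pi^\star\big)\le2\beta t\,(E(s)+1).$$

*Proof.* Write $q^\star(z)=\mu(z)+\sigma\xi(z)$, where $\mu=r^0+Pv^\star$. Given all action values at later stages, the action values at stage $h$ are independent Gaussians. Their means depend on the later stages only through $v^\star$ on $\mathcal S_{h+1}$.

We can therefore generate $q^\star$ in two passes. The first pass goes backward through the stages and draws, at each state, only the maximum $v^\star(s)$ and the maximizer $\pi^\star(s)$. It never needs the other action values. The second pass draws those values from their conditional law.

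In that law the variables $\xi(s,a)$, $a\neq\pi^\star(s)$, are independent over all states and actions. Each is a standard normal conditioned to lie below $y_a=(v^\star(s)-\mu(s,a))/\sigma$. Since $\Delta(s,a)=\sigma(y_a-\xi(s,a))$, the first claim follows.

Let $\psi=-\log\Phi$, $U(t)=\sum_{a\in\mathcal A}\psi(y_a-t)$ and $E(s)=U(0)$. The product $\prod_a\Phi(y_a)$ is the distribution function of $v^\star(s)$, given the later stages, evaluated at $v^\star(s)$. It is therefore uniform on $[0,1]$, and $E(s)$ is exponential. Using $1-x\le-\log x$, the sum in the lemma is

$$\sum_{a\ne\pi^\star(s)}\Big(1-\frac{\Phi(y_a-t)}{\Phi(y_a)}\Big)\le U(t)-U(0).$$

We claim that $-\psi'=\Phi'/\Phi\le\beta\psi+1/A$ everywhere. Let $\ell=\sqrt{2\log A}$, and recall the Mills ratio bound $\Phi'(y)\le(1+y)(1-\Phi(y))$ for $y\ge0$.

- For $y\le0$ we have $\psi(y)\ge\log2+y^2/2$, so $-\psi'(y)\le1+|y|\le3\psi(y)$.
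- For $0\le y\le\ell$ we have $-\psi'(y)\le2(1+\ell)(1-\Phi(y))\le\beta\psi(y)$.
- For $y\ge\ell$ we have $-\psi'(y)\le2\Phi'(\ell)\le1/A$.

Summing over actions gives $U'\le\beta U+1$. By Grönwall's inequality, for $\beta t\le1$,

$$U(t)-U(0)\le(U(0)+1/\beta)(e^{\beta t}-1)\le2\beta t\,(E(s)+1).\qquad∎$$

### 4.3 Parameters and the sampled states

By taking $C_0$ large in (3), we may assume that $L\ge\max(10^4,H,H\log A,\beta)$. For $j\ge0$ define

$$x_j=L^{(3/2)^j},\qquad \rho_j=\frac{\sigma}{L^8x_j},\qquad n_j=\lceil18L^4x_j\rceil,\qquad m_j=\lceil72Lx_j^3\rceil.$$

Thus $\rho_0=\sigma/L^9$ and $\rho_{j+1}=\rho_j/\sqrt{x_j}$. Let $J$ be the least $j\ge1$ with $\rho_j\le\eta/2$, and set

$$\tau=\frac{\rho_J}{3H},\qquad m=\lceil(71HL/\tau)^2\rceil .$$

Minimality of $J$ gives $x_J\le(2L/\eta)^{3/2}$, so $m\le(L/(\sigma\eta))^{O(1)}$ and $J\le L$. Condition (3) makes $H\log(AL/(\sigma\eta))$ an arbitrarily small fraction of $L$ when $C_0$ is large. Hence we may also assume that

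$$(Am)^H\le e^{L/2}.\tag{4}$$

The first time the planner needs samples at a pair, it will query that pair $m$ times and store the answers. It makes no other queries. For the analysis, draw in advance $m$ independent base-MDP outcomes $(R_i(z),S_i(z))$ for every pair $z$. This *table* is independent of $\xi$. Define

$$\hat Pv(z)=\frac1m\sum_{i}v(S_i(z)),\qquad \hat Tv(z)=\frac1m\sum_i\big(R_i(z)+\sigma\xi(z)\big)+\hat Pv(z).$$

The planner can compute $\hat Tv(z)$ from its stored answers and $m$ evaluations of $v$. To *resample* from $z$ is to take $S_I(z)$, where $I$ is a fresh uniform index in $[m]$.

Let $\mathcal R$ be the set of nonterminal states that can be reached from $s_{\rm in}$ through the table, including $s_{\rm in}$. It is independent of $\xi$. By (4), $|\mathcal R\times\mathcal A|\le A\sum_{t<H}(Am)^t\le e^{L/2}$.

**Lemma 10.** With probability at least $1-3e^{-L/2}$, every $z=(s,a)\in\mathcal R\times\mathcal A$ satisfies

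$$|\hat Tv^\star(z)-q^\star(z)|\le\tau,\qquad |q^\star(z)|\le L^2,\qquad E(s)\le L.\tag{5}$$

*Proof.* First fix $z$. Given $\xi$, the difference $\hat Tv^\star(z)-q^\star(z)$ is the average of the centered i.i.d. variables

$$Y_i=R_i(z)-r^0(z)+v^\star(S_i(z))-Pv^\star(z).$$

Lemma 3 gives $\|Y_i\|_L\le13H\sqrt L$. By (2), the average has norm at most $26HL/\sqrt m\le\tau/e$. Also $\|q^\star(z)\|_L\le6H\sqrt L\le L^2/e$. By Markov's inequality for $L$-th powers, each of the first two conditions fails with probability at most $e^{-L}$. By Lemma 9, so does the third.

Each element of $\mathcal R\times\mathcal A$ is specified by a sequence of actions and table indices, and there are at most $e^{L/2}$ such sequences. The pair specified by a fixed sequence depends only on the table at earlier stages. It is thus independent of $\xi$ and of the table at its own stage. The bound for a fixed pair applies to it, and a union bound finishes the proof. ∎

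### 4.4 One round of correction

Call $f:\mathcal R\times\mathcal A\to\mathbb R\cup\{-\infty\}$ a *$\rho$-estimate* if $f(s,\pi^\star(s))$ is finite for all $s$, and $|f-q^\star|\le\rho$ wherever $f$ is finite. The value $-\infty$ marks a discarded action.

Starting from a $\rho_0$-estimate $f_0$, we define functions $f_1,\dots,f_J$. They are defined on all of $\mathcal R\times\mathcal A$, but the planner will compute only the values it needs. Given $f_j$, let

$$v_j(s)=\max_af_j(s,a),\qquad \mathcal C_j(s)=\{a:f_j(s,a)\ge v_j(s)-2\rho_j\}.$$

If $f_j$ is a $\rho_j$-estimate, then

$$|v_j-v^\star|\le\rho_j,\qquad \pi^\star(s)\in\mathcal C_j(s)\subseteq\{a:\Delta(s,a)\le4\rho_j\}.\tag{6}$$

**Backups.** For each pair $z$, resample $m_j$ states $S'_1,\dots,S'_{m_j}$ from $z$ and set

$$b_j(z)=\hat Tv_0(z)+\frac1{m_j}\sum_{i=1}^{m_j}(v_j-v_0)(S_i').$$

**Rollouts.** A rollout from $z$ starts with $z_0=z$ and resamples $s_{t+1}$ from $z_t$. If $s_{t+1}$ is terminal or $|\mathcal C_j(s_{t+1})|\ge2$, the rollout stops and has length $T=t+1$. Otherwise it continues with $z_{t+1}=(s_{t+1},a)$, where $a$ is the only element of $\mathcal C_j(s_{t+1})$. Its *score* is

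$$G=\sum_{t=0}^{T-1}\big(b_j(z_t)-v_j(s_{t+1})\big)+v_{j+1}(s_T).\tag{7}$$

**The new estimate.** For $a\in\mathcal C_j(s)$, let $f_{j+1}(s,a)$ be the average score of $n_j$ independent rollouts from $(s,a)$. For all other actions let $f_{j+1}(s,a)=-\infty$. Since $s_T$ lies at a later stage than $s$, this defines $f_{j+1}$ by backward recursion.

Each level $j$ and each pair $z$ has its own independent resampling indices: $m_j$ for the backup and $H$ for each rollout. Once drawn, they are stored.

**Lemma 11.** Fix $\xi$ and a table satisfying (5), and fix a $\rho_0$-estimate $f_0$. With probability at least $1-4Je^{-L/2}$ over the indices, $f_j$ is a $\rho_j$-estimate for every $j\le J$.

*Proof.* Fix $j<J$, condition on the indices of the levels below $j$, and suppose that $f_j$ is a $\rho_j$-estimate. Let $u=v_j-v^\star$ and $\kappa=\rho_{j+1}/(3H)$. Note that $\kappa\ge\tau$.

The backup $b_j(z)$ has mean $\hat Tv_j(z)$, and $|v_j-v_0|\le2\rho_0$. Since $\kappa/\rho_0\ge1/(3x_j^{3/2})$, inequality (1) gives

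$$\mathbb P\big(|b_j(z)-\hat Tv_j(z)|>\kappa\big)\le2\exp\big(-m_j\kappa^2/(8\rho_0^2)\big)\le2e^{-L}.$$

Let $M(z)$ be the average of $\sum_{t<T}(\hat Pu(z_t)-u(s_{t+1}))$ over the rollouts from $z$. This is a martingale with at most $n_jH$ increments, each confined to an interval of length $2\rho_j/n_j$. By (1),

$$\mathbb P(|M(z)|>\kappa)\le2\exp\big(-n_j\kappa^2/(2H\rho_j^2)\big)\le2e^{-L}.$$

Outside an event of probability $4e^{-L/2}$, neither deviation occurs at any pair in $\mathcal R\times\mathcal A$. Assume this from now on.

By (6), a rollout takes optimal actions after its first step. Hence

$$q^\star(z)=\sum_{t<T}\big(q^\star(z_t)-v^\star(s_{t+1})\big)+v^\star(s_T).$$

Subtracting this from (7) and using $\hat Tv_j=\hat Tv^\star+\hat Pu$, we obtain

$$G-q^\star(z)=\sum_{t<T}\big(b_j-\hat Tv_j+\hat Tv^\star-q^\star\big)(z_t)+\sum_{t<T}\big(\hat Pu(z_t)-u(s_{t+1})\big)+(v_{j+1}-v^\star)(s_T).$$

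We show by induction on $k$ that the finite values of $f_{j+1}$ at stage $H+1-k$ have error at most $3\kappa k$. Since $\pi^\star(s)\in\mathcal C_j(s)$, the same bound then holds for $v_{j+1}$.

The first sum is at most $2\kappa T$ in absolute value. By induction, the last term is at most $3\kappa(k-T)$ in absolute value. As $T\ge1$, together they contribute at most $3\kappa k-\kappa$. The second sum averages to $M(z)$, which contributes at most $\kappa$. This completes the induction.

Finally, $3\kappa H=\rho_{j+1}$, so $f_{j+1}$ is a $\rho_{j+1}$-estimate. Summing the failure probabilities over $j$ proves the lemma. ∎

### 4.5 Clusters of near-ties and the cost of correction

Fix a level $j$, and let

$$Z(s)=\{a\ne\pi^\star(s):\Delta(s,a)\le4\rho_j\}.$$

For a pair $z$, use the indices of its $n_j$ rollouts to generate *ideal* rollouts, which follow $\pi^\star$ after the first step and continue to the end. Let $\Gamma(z)$ be the set of nonterminal states that they visit after leaving $z$. Then $|\Gamma(z)|\le n_jH$.

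The *cluster* of $s$ is the smallest set $K\ni s$ with the following property: if $s'\in K$ and $a\in Z(s')\cup\{\pi^\star(s')\}$, then every $s''\in\Gamma(s',a)$ with $Z(s'')\ne\emptyset$ belongs to $K$. Its *weight* is $\sum_{s'\in K}(1+|Z(s')|)$. Clusters do not depend on the learner or on $f_0$.

**Lemma 12.** The probability that (5) holds and that some cluster, at some level $j<J$ and some $s\in\mathcal R$, has weight above $4L$ is at most $Je^{-L/2}$.

*Proof.* Condition on $v^\star$, $\pi^\star$, the table and the indices. This determines $\mathcal R$, $\Gamma$ and $E$, and we may assume that $E\le L$ on $\mathcal R$. The table and the indices are independent of $\xi$, so Lemma 9 still describes the gaps.

Apply that lemma with $t=4\rho_j/\sigma\le1/\beta$. The variables $|Z(s')|$, $s'\in\mathcal R$, are independent. Each is a sum of independent indicators, with mean at most

$$p=\frac{16L^2\rho_j}{\sigma}=\frac{16}{L^6x_j}.$$

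Thus the conditional expectation of $e^{|Z(s')|}$ is at most $e^{2p}$. Moreover, $n_jHp\le304/L\le1/8$.

Explore the cluster of $s$ with a queue that initially contains $s$. At each step, remove a state $s'$ and reveal $Z(s')$. If $s'=s$ or $Z(s')\neq\emptyset$, enqueue all previously unseen states of $\Gamma(s',a)$ for all $a\in Z(s')\cup\{\pi^\star(s')\}$. Let $X$ be the running total of the revealed sizes $|Z(s')|$.

At any time, at most $1+2X$ pairs have been expanded. So while $X<2L$, at most $1+n_jH(4L-1)\le4Ln_jH$ states have been enqueued. If $X$ ever reaches $2L$, it therefore does so within $4Ln_jH$ steps.

Each step reveals a new independent variable. By Markov's inequality applied to $e^X$, the probability of reaching $2L$ is at most

$$\exp\big(2p\cdot4Ln_jH-2L\big)\le e^{-L}.$$

If $X$ stays below $2L$, the weight is at most $1+2X\le4L$. A union bound over $s$ and $j$ finishes the proof. ∎

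To *evaluate level $j$ at $s$* is to compute $f_j(s,\cdot)$, storing every value obtained on the way.

**Lemma 13.** Suppose that each $f_j$ is a $\rho_j$-estimate and that all clusters have weight at most $4L$. Then evaluating level $J$ at any $s\in\mathcal R$, or computing $\hat Tv_J(z)$ for any $z\in\mathcal R\times\mathcal A$, takes $(L/(\sigma\eta))^{O(1)}$ queries and evaluations of level $0$. The number of other operations is at most $A(L/(\sigma\eta))^{O(1)}$.

*Proof.* By (6), each actual rollout is a prefix of the corresponding ideal rollout, and it stops early only at a state with $Z\neq\emptyset$. Also $\mathcal C_j(s')\subseteq Z(s')\cup\{\pi^\star(s')\}$. Hence the recursion for level $j+1$ at $s$ stays inside the cluster of $s$. It expands at most $4L$ pairs and takes at most $4Ln_jH$ rollout steps.

Each step needs one value of $\hat Tv_0$ and at most $m_j+1$ evaluations of level $j$. Computing $\hat Tv_0(z)$ takes $m$ queries and at most $m$ evaluations of level $0$, and it supplies all the values of $v_0$ used in $b_j(z)$.

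Let $N_j$ be the largest total number of queries and level-$0$ evaluations, counted with repetitions, in one evaluation of level $j$. Then $N_0=1$ and

$$N_{j+1}\le N_j+4Ln_jH\big(2m+(m_j+1)N_j\big).$$

Since $x_j\ge L\ge10^4$, we have $1+4Ln_jH(m_j+1)\le x_j^{12}$. It follows that $N_{j+1}+2m\le x_j^{12}(N_j+2m)$.

The exponents of the $x_j$ form a geometric sequence, so $\prod_{j<J}x_j\le x_J^2$. Therefore $N_J\le3m\,x_J^{24}$. Computing $\hat Tv_J(z)$ costs at most $m(1+N_J)$. Both quantities are $(L/(\sigma\eta))^{O(1)}$. The remaining work obeys the same recursion, with an additional factor $O(A)$ for scanning the actions. ∎

### 4.6 Proving Theorem 7

The planner keeps one list of labelled pairs for each stage, initially empty. It also keeps a stack of tasks, initially containing only the task "decide".

> **Algorithm 1.** Repeat the following *attempt*.
>
> 1. Discard the stored indices and estimates, but keep the simulator's answers. Let $f_0$ be given by the learner's predictions from the current lists.
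> 2. If the top task is "decide", try to evaluate level $J$ at $s_{\rm in}$. If it is a pair $z$, try to compute $y=\hat Tv_J(z)$.
> 3. If the computation needs $f_0(z')$ and the learner abstains at $z'$, abandon the attempt and push $z'$ onto the stack.
> 4. Otherwise the computation finishes. For "decide", return $\hat a\in\arg\max_af_J(s_{\rm in},a)$. For a pair $z$, pop it and append $(z,y)$ to the list of its stage.

If the planner would exceed the budget stated in the theorem, it stops and returns an arbitrary action.

Let $Q=2HD+1$, and draw the indices of $Q$ attempts in advance. For each attempt, define a function $\bar f_0$ as follows. It equals the learner's prediction wherever that prediction exists and is within $\rho_0$ of $q^\star$, and it equals $q^\star$ elsewhere. If the attempt does not take place, let $\bar f_0=q^\star$.

This function is always a $\rho_0$-estimate. It is determined by $\xi$, the table and the indices of earlier attempts. Lemma 11 therefore applies to the estimates built from it with the indices of the current attempt. Lemma 12 applies to the indices of each attempt separately. Thus (5) holds, all these estimates are accurate, and all clusters have weight at most $4L$, except with probability

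$$(3+5JQ)e^{-L/2}\le\zeta.$$

The last inequality follows from (3). Assume that this good event occurs and that the learner is reliable.

We show by induction over the attempts that the lists stay admissible. While they are admissible, every prediction agrees with $\bar f_0$. An attempt therefore coincides with the computation based on $\bar f_0$ until it is abandoned or finishes. Its cost is bounded by Lemma 13. Any label that it produces satisfies

$$|\hat Tv_J(z)-q^\star(z)|\le\rho_J+\tau\le\eta.$$

Labelling a pair calls the learner only at later stages, so the pairs on the stack have strictly increasing stages. In particular, the list for the stage of $z$ does not change while $z$ is on the stack. The learner therefore still abstains at $z$ when its label is appended. Since $|q^\star(z)|\le L^2$ by (5), the list remains admissible.

For the same reason, a pair can be pushed only if the list for its stage has an admissible extension. Hence at most $D$ pairs are pushed per stage. Every attempt except the last either pushes or pops a pair, so there are at most $Q$ attempts. By Lemma 13, the budget is not exceeded if $C$ is large enough. Finally, $f_J$ is a $\rho_J$-estimate, so $\Delta(s_{\rm in},\hat a)\le2\rho_J\le\eta$. ∎

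### 4.7 Proving Theorem 4 and the corollaries

*Proof of Theorem 4.* Set $D=dL$ and $\eta=\min(\delta,\varepsilon)$. These values satisfy (3) when $C_1$ is large enough. It remains to construct a learner that is reliable whenever $\varphi$ $\varepsilon$-realizes $q^\star$.

Let $\lambda=(\rho_0/(2B))^2$. Given a list of length $k$, write $\varphi_i=\varphi(z_i)$ and $V=\lambda I+\sum_i\varphi_i\varphi_i^\top$. The learner abstains at $z$ if $\varphi(z)^\top V^{-1}\varphi(z)>1$. Otherwise it predicts $\varphi(z)^\top V^{-1}\sum_i\varphi_iy_i$.

In an admissible list, each entry at least doubles $\det V$, and $\|\varphi_i\|\le2L^2$. Comparing determinant and trace gives

$$2^{k/d}\le1+\frac{4L^4k}{d\lambda}.$$

Using $1+x\le2^{1+x/2}$, we get $k\le2d\log_2(8L^4/\lambda)$, which is at most $dL$ for large $C_1$.

Suppose that the learner predicts at a pair $z$ of stage $h$. The weights $\alpha_i=\varphi(z)^\top V^{-1}\varphi_i$ satisfy $\sum_i\alpha_i^2\le\varphi(z)^\top V^{-1}\varphi(z)\le1$. The prediction differs from $\langle\varphi(z),\theta_h\rangle$ by

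$$\sum_i\alpha_i\big(y_i-\langle\varphi_i,\theta_h\rangle\big)-\lambda\,\varphi(z)^\top V^{-1}\theta_h.$$

Its distance from $q^\star(z)$ is therefore at most

$$\varepsilon+\sqrt{D}\,(\eta+\varepsilon)+\sqrt\lambda\,B\le\frac{3\rho_0}{\sqrt L}+\frac{\rho_0}{2}\le\rho_0.$$

The learner is reliable, and each call takes $\mathrm{poly}(d,L)$ operations. Theorem 7 now gives the result. ∎

*Proof of Corollary 5.* Let $\zeta'$ be the failure probability given to the planner. Actions with gap at most $\delta/(2H)$ contribute at most $\delta/2$ to $v^\star(s)-v^\pi(s)$. Let $X$ be the contribution of the other actions, multiplied by the indicator that $\varphi$ $\varepsilon$-realizes $q^\star$. This is a nonnegative function of $\xi$.

Starting from $s$, any policy visits any state with probability at most $A^H$ times the probability under the uniformly random policy. The latter does not depend on $\xi$. At a fixed state $s'$, Lemma 3 gives $\|\max_a\Delta(s',a)\|_2\le5HA^{H/2}$. The Cauchy–Schwarz inequality and Theorem 4, summed over the stages, yield

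$$\mathbb EX\le H\cdot A^H\cdot5HA^{H/2}\sqrt{\zeta'}\le\delta\zeta/2.$$

By Markov's inequality, $\mathbb P(X>\delta/2)\le\zeta$. ∎

*Proof of Corollary 8.* In the first case, the learner always predicts $f(z)$.

For the second case, recall the definition of Russo and Van Roy (2013). A pair $z$ is $t$-independent of $z_1,\dots,z_k$ if some $f,f'\in\mathcal F$ satisfy $\sum_i(f-f')(z_i)^2\le t^2$ and $|(f-f')(z)|>t$. The eluder dimension at scale $t$ bounds the length of any sequence in which each element is $t$-independent of its predecessors.

Given a list, keep the functions in $\mathcal F$ that are within $2\bar\varepsilon$ of every label. Abstain at $z$ if two of them differ there by more than $\rho_0/2$. Otherwise predict the supremum of their values at $z$.

For an admissible list, the function that is $\bar\varepsilon$-close to $q^\star$ is kept. The prediction error is thus at most $\rho_0/2+\bar\varepsilon\le\rho_0$. On a list of at most $D$ pairs, any two kept functions are at Euclidean distance at most $4\bar\varepsilon\sqrt D=\rho_0/2$. In an admissible list of length $D+1$, each pair would therefore be $\rho_0/2$-independent of its predecessors, which is impossible. ∎

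## 5 Lower bounds

We now show that three aspects of Theorem 4 are necessary: the bound on the misspecification, the dependence on $\sigma$, and the fixed horizon. For discounted MDPs, Definitions 1 and 2 apply with a single parameter vector.

**Theorem 14.** Let $d\le A\le e^{(d-1)/800}$ and $0<\sigma\le1/(256\sqrt{\log A})$. In each of the cases below, consider any planner that makes at most $N$ queries. It may see the entire feature map and query any pair. There are a base MDP, an input state and a feature rule such that, with probability at least $1/2$, the features $\varepsilon$-realize $q^\star$ with $B=2$ and yet $\Delta(s_{\rm in},\hat a)>1/16$.

| Case | Setting | $\varepsilon$ | $N$ |
|---|---|---|---|
| (a) | some horizon $H\le\log_2(1/\sigma)$ | $50\,\sigma\log A/\sqrt d$ | $A/10$ |
| (b) | some horizon $H\le\log_2(1/\sigma)$ | $\sigma/A$ | $c\min\{A,\ d/(\sigma\log A)^2\}$ |
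| (c) | any discount factor $\alpha\in[1/2,\,1-1/A]$ | $\sigma/A$ | $A/10$ |

For example, take $\sigma=1/d$, $A=\lceil e^{\log^2d}\rceil$ and constant $\delta,\zeta$. Then $L$ is polylogarithmic in $d$. Theorem 4 and case (a) place the boundary between polynomial and superpolynomial query complexity at $\varepsilon=\sigma/\sqrt d$, up to polylogarithmic factors. With the largest permitted $A$ and $\sigma$, case (c) gives a lower bound of $e^{\Omega(d)}$, although the misspecification is exponentially small.

*Proof.* As in Weisz, Amortila and Szepesvári (2021), we hide one action among nearly orthogonal vectors and scale the values geometrically. As in Wang, Wang and Kakade (2021), a state records only the last action. To this we add many copies of each state, over which the perturbation averages out.

**Construction.** The hypotheses force $A\ge d>1000$. Let $\gamma=\sqrt{8\log A/(d-1)}\le1/10$. There are unit vectors $w_a\in\mathbb R^{d-1}$, $a\in[A]$, with $|\langle w_a,w_b\rangle|\le\gamma$ for $a\ne b$. Indeed, normalized random sign vectors work by (1) and a union bound. Let $g(a,b)=\langle w_a,w_b\rangle-\mathbb I\{a=b\}$, so that $|g|\le\gamma$.

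Set $\omega=8\sigma\sqrt{\log A}\le1/32$ and $\lambda_h=2^{-h-1}$. Let $H$ be the largest integer with $\lambda_H\ge\omega$. Then $\lambda_H<2\omega$ and $H\le\log_2(1/\sigma)$.

The states are $(h,b,i)$ with $b\in[A]$ and $i\in[K]$, where $K$ is large. The input state is $(1,1,1)$. Action $a$ leads to $(h+1,a,i')$ with $i'$ uniform. For a hidden action $a^\star$, the base reward in case (a) is deterministic and equals

$$r^0((h,b,i),a)=\tfrac12+2\lambda_hg(b,a)+\lambda_h\mathbb I\{a=a^\star\}\in[0,1].$$

Let $c_{H+1}=0$ and $c_h=\frac12+\lambda_h+c_{h+1}$. Define

$$q^\circ((h,b,i),a)=\tfrac12+c_{h+1}+2\lambda_hg(b,a)+\lambda_h\langle w_a,w_{a^\star}\rangle .$$

The action $a^\star$ maximizes $q^\circ$ with margin at least $\lambda_h(1-5\gamma)\ge\lambda_h/2$. The maximum is $v^\circ(h,b,i)=c_h+2\lambda_hg(b,a^\star)$. Since $2\lambda_{h+1}=\lambda_h$, we have $q^\circ=r^0+Pv^\circ$ at all stages $h<H$. At stage $H$, we have $|q^\circ-r^0|\le\lambda_H\gamma$.

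For $z=((h,b,i),a)$, choose the features

$$\varphi(z)=\big(\tfrac12+c_{h+1}+2\lambda_hg(b,a)+\sigma\xi(z),\ \ \lambda_hw_a\big).$$

They do not depend on $a^\star$. With the parameter $(1,w_{a^\star})$ they represent $\tilde q=q^\circ+\sigma\xi$.

**Realizability after the perturbation.** For a state $s$ at stage $h\le H$, let $X_s=\max_a\tilde q(s,a)-v^\circ(s)$. The margin gives

$$0\le X_s-\sigma\xi(s,a^\star)\le\sum_{a\ne a^\star}\big(\sigma\xi(s,a)-\sigma\xi(s,a^\star)-\lambda_h/2\big)_+ .$$

Since $\lambda_h\ge2^{H-h}\omega$, it follows that

$$0\le\mathbb EX_s\le A\sigma e^{-\lambda_h^2/(16\sigma^2)}\le\sigma A^{1-4^{H-h+1}}.$$

These bounds sum over $h$ to at most $2\sigma/A^3$.

At a stage $h<H$, the Bellman residual of $\tilde q$ in the perturbed MDP is, up to sign, the average of $X_s$ over the $K$ copies of the next state. Choose $K$ so large that, with probability at least $0.99$, all these averages are within $\sigma/(HA^3)$ of their means. There are at most $HA$ distinct averages, so the law of large numbers allows this. Summing the residuals over the stages gives

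$$\|\tilde q-q^\star\|_\infty\le\lambda_H\gamma+3\sigma/A^3\le\min\big\{50\,\sigma\log A/\sqrt d,\ \omega/4\big\}.\tag{8}$$

On this event $\|\varphi(z)\|\le|\tilde q(z)|+2\lambda_h\le1+|q^\star(z)|$, so Definition 2 is satisfied.

With probability at least $1-2/A\ge0.99$, we also have $\sigma|\xi(s_{\rm in},a)|\le\omega/4$ for all $a$. Every action other than $a^\star$ then has gap at least $1/8-\omega>1/16$ at $s_{\rm in}$.

**Case (a).** Draw $a^\star$ uniformly. Consider the null simulator, which omits the term $\lambda_h\mathbb I\{a=a^\star\}$ from the rewards. A run against it is independent of $a^\star$. Such a run therefore queries or outputs $a^\star$ with probability at most $(N+1)/A\le0.11$.

The true run coincides with the null run until $a^\star$ is queried, so the same bound holds for the true run. The event in the theorem thus has probability at least $1-0.11-0.02>1/2$. This holds on average over $a^\star$, and hence for some fixed $a^\star$.

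**Case (b).** Replace the base rewards at stage $H$ by Bernoulli rewards with mean $q^\circ\in[0.4,0.6]$. This removes the term $\lambda_H\gamma$ from (8), so the error is at most $\sigma/A$. The null simulator now uses Bernoulli rewards with mean $\frac12+2\lambda_Hg(b,a)$ at stage $H$.

Consider a hybrid simulator that answers like the null simulator for action $a^\star$, and like the true simulator for all other actions. The hybrid and true runs coincide until $a^\star$ is queried. Given $\xi$ and $a^\star$, each query adds at most $5(\lambda_H\gamma)^2$ to the relative entropy between the hybrid and null runs.

For small enough $c$, we have $N\le\min\{A/10,(10\lambda_H\gamma)^{-2}\}$. By Pinsker's inequality, the hybrid and null runs are then within $0.16$ in total variation. The event in the theorem has probability at least $1-0.11-0.16-0.02>1/2$.

**Case (c).** Drop the stage from the states, keep the transitions, and set

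$$r^0=\frac12+\frac{g(b,a)}{4\alpha}+\frac{\mathbb I\{a=a^\star\}}4,\qquad q^\circ=\frac12+\frac{3\alpha}{4(1-\alpha)}+\frac{g(b,a)}{4\alpha}+\frac{\langle w_a,w_{a^\star}\rangle}4 .$$

The action $a^\star$ maximizes $q^\circ$ with margin at least $1/8$. The maximum is $v^\circ(b,i)=\frac{3}{4(1-\alpha)}+\frac{g(b,a^\star)}{4\alpha}$, and $q^\circ=r^0+\alpha Pv^\circ$ holds exactly.

Let the first feature be the sum of $\sigma\xi(z)$ and the first three terms of $q^\circ$. Let the remaining features be $w_a/4$. The estimates above, with $1/4$ in place of $\lambda_h$, bound the Bellman residual of $\tilde q=q^\circ+\sigma\xi$ by $2\sigma/A^3$, with probability at least $0.99$ for large $K$. By contraction,

$$\|\tilde q-q^\star\|_\infty\le\frac{2\sigma}{A^3(1-\alpha)}\le\frac\sigma A.$$

The norm bound, the gap at the input state and the argument of case (a) carry over unchanged. ∎

## 6 Discussion

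In the fixed-horizon setting, the exponential cost of planning with a linear $q^\star$ requires exceptional rewards. Around every MDP, all but a small-probability set of Gaussian perturbations are easy for every choice of realizing features. Extrapolation still amplifies errors in these MDPs, but the errors can be corrected before they are amplified again. Discounted MDPs behave differently, since they have no last stage from which to obtain a first estimate below the threshold.

We have not optimized the exponents in our bounds, and they are large. The best dependence on $H$, both in the cost and in the correction threshold, is open. The control of near-ties in Lemma 9 uses the shape of the Gaussian tails. We do not know whether arbitrary independent perturbations of bounded density suffice, even if polynomial dependence on $A$ is allowed. Finally, our planner revisits states, and we have not addressed the smoothed complexity of online learning without a simulator.
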